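\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{question}[lem]{Question}
\def\PP{\mathbb P}\def\EE{\mathbb E}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\cZ{\mathcal Z}\def\cF{\mathcal F}\def\cA{\mathcal A}
\def\cI{\mathcal I}\def\cK{\mathcal K}\def\cD{\mathcal D}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\one{\mathbf 1}
\def\eps{\varepsilon}\def\gE{\gamma_{\mathrm E}}\def\Qb{\overline Q}

\title{Long-range last passage percolation\\ and the heat equation with Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comets observed, and Corwin recorded, that last passage percolation with Gumbel edge weights has the law of a polymer free energy. We construct a scaling limit in which this link between zero and positive temperature no longer needs Gumbel weights. Take the directed lattice in any dimension $1+d$, with edges of range $L\to\infty$. Let the weights be Gaussian, or have a density that is exponential up to a bounded, integrable relative error. On a time scale of order $\log^2L$ or $\log L$ respectively, the passage times from one source converge in finite-dimensional distributions to $\log\cZ$ plus independent Gumbel variables. Here $\cZ$ solves the stochastic heat equation with one-sided Cauchy noise. This description stops at one source: two neighbouring sources do not converge jointly to the same solution.
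\end{abstract}

\section{Main result}

If $z_*$ is the largest point of a Poisson process on $(0,\infty)$ with intensity $\eps z^{-2}dz$, then
\begin{equation}\label{max}
\PP(z_*\le z)=e^{-\eps/z}.
\end{equation}
Thus $\eps/z_*$ is exponential of rate one and $\log(z_*/\eps)$ is Gumbel. Reciprocals of exponentials are the vertex weights of the polymer that Comets matched with Gumbel last passage percolation \cite[Theorem 1]{C}. His identity relies on the exact form of the Gumbel law. We will use \eqref{max} to show that on a long-range lattice it reappears in the limit for other laws, including the Gaussian.

We begin with the last passage model. Fix $d\ge1$. For $x,y\in\Z^d$ write $y\sim x$ if $\|x-y\|_\infty\le L$, and let $N=(2L+1)^d$. Given i.i.d.\ edge weights $X_{k,y,x}$, put
\begin{equation}\label{rec}
T_{k,x}=\max_{y\sim x}\big(T_{k-1,y}+X_{k,y,x}\big),\qquad k\ge1,
\end{equation}
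with $T_{0,0}=0$ and $T_{0,x}=-\infty$ for $x\neq0$. So $T_{k,x}$ is the largest weight of a path from $(0,0)$ to $(k,x)$. We consider two kinds of weights, each with its own time scale $n$.
\begin{itemize}
\item[(E)] The weights have a density $f$ with $\sup_s e^sf(s)<\infty$ and $\int_0^\infty|e^sf(s)-1|\,ds<\infty$. This includes the exponential, logistic and Gumbel laws. Let $n=\log N$.
\item[(G)] The weights are standard Gaussian. Let $n=(\log N)^2/(2\pi^2)$.
\end{itemize}
The space scale is $R=\sqrt{nL(L+1)/3}$, and we set $\ell=\log(nR^d)$. In case (E) let $\theta=1$ and $v=\log(N\ell)$. In case (G) let $v=\theta^2$, where $\theta$ is the positive solution of
\[
Ne^{-\theta^2/2}\lambda_1(\ell/\theta)=1.
\]
Here $\lambda_1(m)$ is the top eigenvalue of the kernel $(2\pi)^{-1/2}e^{-(s-u)^2/2}$ on $L^2[0,m]$. It increases continuously from $0$ to $1$, so $\theta$ is well defined and $\theta^2\sim2\log N$. The rescaled passage times are
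\[
S_{k,x}=\theta T_{k,x}-kv+\ell,\qquad S(t,\bx)=S_{\lceil nt\rceil,\lfloor R\bx\rfloor}\quad(t>0,\ \bx\in\R^d).
\]

Next comes the polymer. Let $\Pi$ be a Poisson process of points $(t,\by,z)\in(0,\infty)\times\R^d\times(0,\infty)$ with intensity $dt\,d\by\,z^{-2}dz$. With $\gE$ Euler's constant, the \emph{one-sided Cauchy noise} is
\[
\xi=\lim_{\delta\to0}\Big(\sum_{(t,\by,z)\in\Pi,\ z>\delta}z\,\delta_{(t,\by)}-\big(\log(1/\delta)+\gE\big)\,dt\,d\by\Big).
\]
Let $H_t$ be the density of standard Brownian motion in $\R^d$. Let $\cZ$ solve $\partial_t\cZ=\frac12\Delta\cZ+\cZ\xi$ from a unit mass at the origin, in the sense that
\begin{equation}\label{she}
\cZ(t,\bx)=H_t(\bx)+\int_0^t\!\!\int H_{t-t'}(\bx-\by)\,\cZ(t',\by)\,\xi(dt'd\by).
\end{equation}
This is the partition function of the continuum polymer of Berger and Lacoin \cite{BL2}. We recall its construction in Section \ref{s:she}.

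Finally, fix a compact box $O\subset(0,\infty)\times\R^d$ with nonempty interior, and put
\[
M=\max_{(k/n,\,x/R)\in O}(\theta T_{k,x}-kv),\qquad J=\max_{(t,\by,z)\in\Pi,\ (t,\by)\in O}z\,\cZ(t,\by).
\]

\begin{theorem}\label{main}
Let $d\ge1$ and assume (E) or (G). Let $G(t,\bx)$ be independent standard Gumbel variables, one for each point, independent of $\Pi$. As $L\to\infty$,
\[
(S,\,M)\Rightarrow(\log\cZ+G,\ \log J)
\]
in finite-dimensional distributions, and the limits are finite.

If \eqref{rec} is instead started from two sites, with $\theta T_{0,0}=\log c_0$ and $\theta T_{0,e_1}=\log c_1$ for fixed $c_0,c_1\ge0$ not both zero, the same holds with $\cZ$ and $J$ multiplied by $c_0+c_1$.
\end{theorem}

The proof is in Section \ref{s:proof}. First we show that the theorem cannot be improved to a joint statement about several sources. Define $S'$ and $M'$ from the same edge weights, with the source moved from $(0,0)$ to $(0,e_1)$. The two sources merge in the limit, so a polymer describing both would give them the same $\cZ$.

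\begin{cor}\label{two}
Under the assumptions of Theorem \ref{main}, $\PP(M-M'\le r)\to1/(1+e^{-r})$ for all $r\in\R$. Moreover, along no subsequence does $(S,S')$ converge in finite-dimensional distributions to a pair
\[
(\log\cZ+G,\ \log\cZ+G')
\]
in which each of $G$ and $G'$ is as in Theorem \ref{main}.
\end{cor}

\begin{proof}
The maximum of two solutions of \eqref{rec} is a solution. Hence $\max(c_0e^M,c_1e^{M'})\Rightarrow(c_0+c_1)J$. The pair $(e^{-M},e^{-M'})$ is tight in $(0,\infty)^2$, and any limit point $(U,U')$ satisfies
\[
\PP(U>c_0,\ U'>c_1)=\PP(1/J>c_0+c_1).
\]
The mass of a rectangle is therefore unchanged when it slides in direction $(1,-1)$ within the quadrant. So $U/(U+U')$ is uniform on $(0,1)$, which gives the first claim.

For the second claim we show that $J$ is measurable with respect to the variables $V=\log\cZ+G$. By Lusin's theorem, almost every $(t,\bx)$ is the limit of distinct points along which $\cZ$ converges a.s.\ to $\cZ(t,\bx)$. Averaging $V$ along these points recovers $\log\cZ(t,\bx)+\gE$. Now let $\psi$ be smooth with compact support. By \eqref{she} and the stochastic Fubini theorem, for almost every $t$,
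\[
\int\cZ(t,\cdot)\psi=\psi(0)+\frac12\int_0^t\!\!\int\cZ\Delta\psi+\int_0^t\!\!\int\psi\cZ\,\xi .
\]
The right side is c\`adl\`ag, with a jump $z\cZ(t,\by)\psi(\by)$ for each $(t,\by,z)\in\Pi$. These jumps determine $J$.

Given $\delta>0$, there is thus a continuous function $F$ of finitely many coordinates such that $\PP(|F(V)-\log J|\ge\delta)\le\delta$. By Theorem \ref{main}, the same bound holds asymptotically for $F(S)-M$ and for $F(S')-M'$. Joint convergence would give $\limsup\PP(|F(S)-F(S')|\ge2\delta)\le2\delta$. Since $\delta$ is arbitrary, $M-M'$ would tend to $0$, contradicting the first claim.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s:proof}

A typical value of $S$ is of order one, while the largest value in a macroscopic region is about $\ell$. Between these two levels, competing terms in \eqref{rec} are rarely both large, and the evolution is nearly linear. We will describe it by a single local amplitude $Z$. Competition near level $0$ gives a drift $-Z\log Z$, and values near level $\ell$ appear at a rate proportional to $Z$. These two effects combine into the term $Z\xi$.

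We take $(c_0,c_1)=(1,0)$ until the end of the proof. Fix $t_*$ larger than all times in the statement; lattice times are at most $nt_*$. Constants $C,c$ may depend on $d$, $t_*$ and the weight law, and $L$ is large. Put
\[
\eps=e^{-\ell}=\frac1{nR^d},\qquad w=(\log n)^2,\qquad p=1+\frac1{10(d+1)},\qquad\eta=\frac{d(p-1)}2<\frac1{20}.
\]
Note that $\ell=\log N+O(\log n)$ and $n^Ce^{-cw}\to0$. Let $W$ be the set of reals within distance $w$ of $\{0,\ell\}$, and $W'$ the set within distance $w/2$.

We use the inequality $\EE|\sum\zeta_i|^{p'}\le C\sum\EE|\zeta_i|^{p'}$ for martingale differences and $1\le p'\le2$ \cite{vBE}, as well as its analogue for compensated Poisson integrals.

\subsection{The linear evolution}

Let $Y=\theta X-v$ have density $f_Y$, and let $q(u)=Ne^uf_Y(u)$. For $s,u\in\R$ define
\[
Q_1(s,u)=q(u-s),\qquad Q_{j+1}(s,u)=\int_0^\ell q(s'-s)\,Q_j(s',u)\,ds'.
\]
The weight law enters the proof only through the following lemma.

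\begin{lem}\label{walk}
Uniformly in $1\le j\le nt_*$, we have $\sup_{s,u\in\R}Q_j(s,u)=o(1)$ and
\[
\sup_{s,u\in W}|Q_j(s,u)-1/n|\le o(1/n)+n^{-1/5}j^{-3/2}.
\]
\end{lem}

\begin{proof}
\emph{Case (E).} Here $\ell\sim n$ and $|v-\ell|\le w$. Let $r(s)=e^sf(s)-1$. Then
\[
\ell\,Q_j(s,u)=\EE\prod_{i=1}^j(1+r_i),\qquad r_i=r(U_i-U_{i-1}+v),
\]
where $U_0=s$, $U_j=u$, and the other $U_i$ are independent and uniform on $[0,\ell]$.

For $1<i<j$ the argument of $r_i$ has density at most $\ell^{-2}(s'+w)_+\one_{s'\le3\ell}$ at $s'$. So $\EE|r_i|=o(1/\ell)$ by dominated convergence. If $j\ge2$ and $s,u\in W$, then $\EE|r_1|+\EE|r_j|=O(w/\ell)$. The $r_i$ are bounded, and those of a given parity are independent. Cauchy--Schwarz therefore gives
\[
\EE\prod_i(1+|r_i|)\le\exp\Big(C\sum_i\EE|r_i|\Big).
\]
Since $|\prod(1+r_i)-1|\le\prod(1+|r_i|)-1$, we get $\ell Q_j=1+o(1)$ on $W^2$ for $j\ge2$. The same inequality gives $Q_j\le C/\ell$ everywhere, which also covers $j=1$.

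\emph{Case (G).} Let $K$ be the Gaussian kernel on $L^2[0,m]$, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\phi_i$. With $m=\ell/\theta\to\infty$, the function $\lambda_1q$ is the centered Gaussian density of variance $\theta^2$. Hence on $[0,\ell]^2$,
\[
Q_j(s,u)=\theta^{-1}\lambda_1^{-j}K^j(s/\theta,u/\theta).
\]
Since $Q_1$ has norm one on $L^2[0,\ell]$, we have $Q_j\le\max(\|q\|_\infty,\|q\|_2^2)\le C/\theta$ on $\R^2$.

A Gaussian random walk bridge is a sampled Brownian bridge. So for each $r>0$ the trace of $K^{\lceil rm^2\rceil}$ converges, as $m\to\infty$, to the trace $\sum_ie^{-\pi^2i^2r/2}$ of the Dirichlet heat kernel on $[0,1]$. The continuity theorem for Laplace transforms yields
\begin{equation}\label{eig}
-m^2\log\lambda_i(m)\to\pi^2i^2/2 .
\end{equation}

Let $\tilde\phi_1$ be the top eigenfunction for $\tilde m>m$, and extend $\phi_1$ beyond $m$ by its eigenvalue equation. Symmetry of the kernel gives
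\[
\big(\lambda_1(\tilde m)-\lambda_1(m)\big)\int_0^m\phi_1\tilde\phi_1=\lambda_1(m)\int_m^{\tilde m}\phi_1\tilde\phi_1 .
\]
So the right derivative of $\log\lambda_1$ is $\phi_1(m)^2=\phi_1(0)^2$, which is Hadamard's formula. By Pr\'ekopa's theorem, $\log\lambda_1=\lim_jj^{-1}\log\langle1,K^j1\rangle$ is concave in $m$. We may therefore differentiate \eqref{eig} for $i=1$. This gives $\phi_1(0)^2\sim\pi^2/m^3$, that is, $\theta^{-1}\phi_1(0)^2\sim1/n$.

Consider the remainder
\[
D_j=\lambda_1^{-j}K^j(0,0)-\phi_1(0)^2=\sum_{i\ge2}(\lambda_i/\lambda_1)^j\phi_i(0)^2 .
\]
By cyclic symmetry, a bridge of $j$ steps stays nonnegative with probability $1/j$. Hence $D_j\le Cj^{-3/2}$ for $j\le m^2$. For larger $j$, \eqref{eig} gives $D_j\le Cm^{-3}e^{-cj/m^2}\le Cj^{-3/2}$. By reflection and Cauchy--Schwarz, the remainder obeys the same bound at all four corners of $[0,m]^2$. As $\theta\asymp n^{1/4}$, the claim holds for $s,u\in\{0,\ell\}$, with $Cn^{-1/4}$ in place of $n^{-1/5}$.

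Finally, $q(s+s')=(1+o(1))q(s)+O(n^{-3})$ uniformly in $s\in\R$ and $|s'|\le w$. To see this, treat $|s|\le\theta\log n$ and $|s|>\theta\log n$ separately. Applying it to the first and last factors in $Q_j$ extends the claim to $W^2$.
\end{proof}

\subsection{The limit equation}\label{s:she}

As in \cite{Ch}, let $\xi^A$, for $A\ge1$, be $\xi$ with the points $z>A(1+|\by|)^{d+1}$ deleted. The time $\sigma_A$ of the first deleted point is exponential with rate $C/A$. For a predictable field $F$, let
\[
\cI F(t,\bx)=\int_0^t\!\!\int H_{t-t'}(\bx-\by)F(t',\by)\,\xi^A(dt'd\by).
\]
Apply the martingale inequality to the compensated part of $\xi^A$, and Jensen's inequality to its mean. For $1<p'\le p$ this gives $\EE|\cI F|^{p'}\le\cK(\EE|F|^{p'})$, where
\[
\cK\Phi(t,\bx)=C_{A,p'}\int_0^t\!\!\int(t-t')^{-\eta}H_{t-t'}(\bx-\by)(1+|\by|)^{1/2}\,\Phi(t',\by)\,d\by\,dt'.
\]
Let $\Phi_\beta(t,\bx)=t^{-\eta}(1+H_t(\bx))e^{\beta|\bx|}$. For $\beta\in\{0,1\}$, with $C$ depending on $A$ and $p'$,
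\begin{equation}\label{iter}
\cK^i\Phi_\beta\le C^{i+1}(i!)^{-1/3}\,\Phi_{\beta+1}.
\end{equation}
Indeed, the space integrals are expectations over a Brownian motion started at $\bx$, or a bridge from $\bx$ to $0$. Along such a path $B$, the $i$ factors $(1+|\by|)^{1/2}$ have product at most $\sqrt{i!}\,e^{(1+\sup|B|)/2}$. The time integrals give at most $C^{i+1}t^{-\eta}/\Gamma((i+1)(1-\eta))$.

Since $H^p\le C\Phi_0$, the series $\cZ^A=\sum_{i\ge0}\cI^iH$ converges in $L^p$. It solves $\cZ^A=H+\cI\cZ^A$ and satisfies $\EE|\cZ^A|^p\le C\Phi_1$. We take predictable versions and define $\cZ=\cZ^A$ on $\{t\le\sigma_A\}$. This is consistent in $A$.

We also need $\cZ(t,\bx)>0$ a.s. If the points with $z\le\delta$ are dropped along with their compensator, the noise is a positive measure minus a constant. The series then resums to an exponential in $t$ times a series of nonnegative terms, as in \cite[Lemma 3.3]{BL2}. Letting $\delta\to0$, termwise in $L^p$, shows that deleting points without changing the compensator can only decrease the solution.

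Now delete all points with $z>\zeta$, where $\zeta<1$. What remains is a positive deterministic multiple of the solution driven by the compensated points with $z\le\zeta$. For that noise the constant in $\cK$ is $O(\zeta^{p-1})$, so that solution tends to $H_t(\bx)>0$ in $L^p$ as $\zeta\to0$. This proves positivity, and hence $J>0$. Also $J<\infty$, because the expected number of points over $O$ with $z\cZ^A>1$ is $\int_O\EE\cZ^A<\infty$.

\subsection{Coupling and moment bounds}

Give the site $(k,x)$ the cell $(\frac{k-1}n,\frac kn]\times R^{-1}(x+[0,1)^d)$, which has volume $\eps$. Let $z_{k,x}$ be the largest mark of $\Pi$ in this cell. Let $\cF_k$ be generated by $\Pi$ up to time $k/n$. Recursively define $S_{k,x}$ as the $e^{-\eps/z_{k,x}}$-quantile of the distribution function
\[
u\mapsto\prod_{y\sim x}F_Y(u-S_{k-1,y}),\qquad F_Y(u)=\PP(Y\le u).
\]
By \eqref{max} this field has the right law. We consider only sites in the cone $\|x\|_\infty\le Lk$, since $S=-\infty$ elsewhere.

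Let $P_j$ be the $j$-step law of the walk with steps uniform on $\{y\sim0\}$, and let $H^L_j=R^dP_j$. We use two standard estimates, both uniform in $L$:
\begin{equation}\label{gauss}
H^L_j(x)\le C(j/n)^{-d/2}e^{-c|x/R|^2n/j},\qquad\sup_{j\ge hn,\,x}|H^L_j(x)-H_{j/n}(x/R)|\to0\quad(h>0).
\end{equation}
For a large constant $b$ put
\[
\Qb_j=\frac2n+n^{-1/5}j^{-3/2},\qquad g_{k,x}=n\Qb_k\big(1+H^L_k(x)\big),\qquad\omega_{k,x}=(b+|x|/R)^{(d+1)e^{25k/n}} .
\]
Lemma \ref{walk} gives $Q_j\le\Qb_j$ on $W^2$ and $Q_j\le1$ on $\R^2$. In the cone $\log\omega_{k,x}=O(\log n)$, so the level $\ell_{k,x}=\ell+2\log\omega_{k,x}$ lies in $W'$. Let $\tau$ be the first $k\ge1$ with $S_{k,x}>\ell_{k,x}$ for some $x$. Define
\[
\rho_{k,x}(u)=\one_{k\le\tau}\sum_yP_1(x-y)\,e^{S_{k-1,y}}q(u-S_{k-1,y}),\qquad\Lambda_{k,x}(u)=\int_u^\infty e^{-s}\rho_{k,x}(s)\,ds .
\]
On $\{k\le\tau\}$ and given $\cF_{k-1}$, the $N$ terms whose maximum is $S_{k,x}$ have total intensity $e^{-u}\rho_{k,x}(u)$. By a union bound, the conditional density of $S_{k,x}$ lies between
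\begin{equation}\label{dens}
\big(1-\Lambda_{k,x}(u)\big)_+\,e^{-u}\rho_{k,x}(u)\qquad\text{and}\qquad e^{-u}\rho_{k,x}(u).
\end{equation}

For a function $\varphi$ on $\R$ let
\[
B_{j,y}[\varphi]=\one_{j\le\tau}\one_{S_{j,y}\le\ell_{j,y}}\,e^{S_{j,y}}\varphi(S_{j,y})-\int_0^\ell\rho_{j,y}\,\varphi .
\]
Given $(k,x)$, unmarked sums run over sites $(j,y)$ with $1\le j<k$, and $P$ stands for $P_{k-j}(x-y)$. We have
\begin{equation}\label{duh}
\rho_{k,x}(u)\le nQ_k(\ell,u)H^L_k(x)+\sum P\,B_{j,y}[Q_{k-j}(\cdot,u)],\qquad\text{with equality on }\{k\le\tau\}.
\end{equation}
To check this, let $V_j=\one_{j<\tau}\sum_yP\,e^{S_{j,y}}Q_{k-j}(S_{j,y},u)$. Then $V_0$ is the first term on the right, $V_{k-1}=\rho_{k,x}(u)$, and $V_{j-1}=\sum_yP\int_0^\ell\rho_{j,y}\,Q_{k-j}(\cdot,u)$. So $V_j-V_{j-1}$ is at most the sum of the terms with time $j$, with equality unless $j=\tau$.

\begin{lem}\label{mom}
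For $b$ large and $L\ge L_0(b)$, with $C$ independent of $b$,
\[
\PP(\tau\le nt_*)\le C/b,\qquad\sup_{u\in W}\|\rho_{k,x}(u)\|_p\le Cg_{k,x}\omega_{k,x}^2,\qquad\sup_{u\in\R}\|\rho_{k,x}(u)\|_p\le n^C .
\]
The last two bounds also hold for $e^u\Lambda_{k,x}(u)$, with $W'$ in place of $W$.
\end{lem}

\begin{proof}
\emph{A Gronwall inequality.} Let $\alpha\in\{1,2\}$, and let $\psi(y)$ be $\omega_{j,y}^\alpha$ or $\omega^\alpha_{j,y}\log\omega_{j,y}$. Then $\psi(y)/\psi(x)\le(1+|x-y|/(bR))^C$. For $b$ large, \eqref{gauss} gives $\sum_yP\psi(y)\le2\psi(x)$ and $H^L_j(y)\psi(y)\le(2H^L_j(y)+1)\psi(0)$. Hence
\begin{equation}\label{space}
\sum_yP\,\big(1+H^L_j(y)\big)\psi(y)\le3\big(1+H^L_k(x)\big)\psi(x).
\end{equation}
For the sum over time, note that
\[
\sum_{j<k}\big(\Qb_{k-j}\Qb_j-4n^{-2}\big)\le Cn^{-1/5}\Qb_k,\qquad\frac{25}n\,\omega^\alpha_{j,x}\log\omega_{j,x}\le\omega_{j+1,x}^\alpha-\omega_{j,x}^\alpha .
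\]
Together these give $\sum P\,\Qb_{k-j}(2\log\omega_{j,y})\,g_{j,y}\omega_{j,y}^\alpha\le(\frac{12}{25}+o(1))\,g_{k,x}\omega_{k,x}^\alpha$. By induction on $k$,
\begin{equation}\label{gron}
U_{k,x}\le C_1g_{k,x}\omega_{k,x}^\alpha+\sum P\,\Qb_{k-j}(2\log\omega_{j,y})U_{j,y}\ \text{ for all }k,x\quad\Longrightarrow\quad U\le2C_1g\omega^\alpha .
\end{equation}

\emph{First moments.} For $\varphi\ge0$, \eqref{dens} gives
\begin{equation}\label{up}
\EE\big[B_{j,y}[\varphi]\mid\cF_{j-1}\big]\le\sup_{s\le0}e^s\varphi(s)+\int_\ell^{\ell_{j,y}}\rho_{j,y}\,\varphi .
\end{equation}
If $\varphi=Q_{k-j}(\cdot,u)$ with $u\in W$, the supremum is at most $\Qb_{k-j}$. Take expectations in \eqref{duh} and apply \eqref{gron} to $U=\sup_{u\in W}\EE\rho(u)$. This gives $\EE\rho(u)\le Cg\omega$ on $W$. Using \eqref{duh} again, now with $Q\le1$, gives $\EE\rho(u)\le n^C$ on $\R$. Therefore
\[
\PP(\tau\le nt_*)\le\sum_{k,x}\EE\Lambda_{k,x}(\ell_{k,x})\le C\eps\sum_{k,x}g_{k,x}/\omega_{k,x}\le C/b .
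\]

\emph{Moments of order $p$.} Put $\Gamma_i=n^{-1}(n\Qb_i)^p(i/n)^{-\eta}$. Then
\begin{equation}\label{Gam}
c\Qb_i\le\Gamma_i\le Cn^{-1}(i/n)^{-\eta}+Cn^{-1/10}i^{-3/2},\qquad\sum_{j<k}\Gamma_{k-j}\Qb_j\le C\Qb_k .
\end{equation}
For the last bound, use $\sum_i\Gamma_i\le C$ when $j\ge k/2$. The other terms add up to at most $C\Gamma_k(k/n+n^{-1/5})\le C\Qb_k$.

Let $\cA$ be a set of sites, and let $\varphi_j$ be deterministic functions such that
\begin{equation}\label{test}
|\varphi_j|\le1\ \text{ on }\R,\qquad|\varphi_j|\le\kappa\,\Qb_{k-j}\ \text{ on }W.
\end{equation}
Write $\tilde B_{j,y}=B_{j,y}-\EE[B_{j,y}\mid\cF_{j-1}]$. Sites with the same time are conditionally independent, so the martingale inequality and \eqref{dens} give
\begin{align}
\EE\Big|\sum_\cA P\tilde B_{j,y}[\varphi_j]\Big|^p&\le C\sum_\cA P^p\int_{-\infty}^{\ell_{j,y}}e^{(p-1)s}|\varphi_j(s)|^p\,\EE\rho_{j,y}(s)\,ds\notag\\
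&\le C\kappa^p\sum_\cA P\,\Gamma_{k-j}\,g_{j,y}\omega_{j,y}^2+o(1).\label{mart}
\end{align}
Here we used $(P/\eps)^{p-1}\Qb_{k-j}^p\le C\Gamma_{k-j}$. The range $s<\ell-w$ contributes only $n^Ce^{-(p-1)w}$. If the $\varphi_j$ vanish above $\ell-a$, the main term gains a factor $e^{-(p-1)a}$.

By \eqref{space} and \eqref{Gam}, for $u\in W$ the martingale part of \eqref{duh} has $L^p$ norm at most $Cg_{k,x}\omega_{k,x}^2$. Minkowski's inequality, \eqref{up} and \eqref{gron} with $\alpha=2$ now give the bound on $W$. The bound on $\R$ follows from \eqref{duh} with $\kappa=n$. Integrating these bounds gives those for $\Lambda$.
\end{proof}

\subsection{Recovering Comets' identity}

From now on $b$ is fixed, and constants may depend on it. Put $Z_{k,x}=\rho_{k,x}(0)$, which is $\cF_{k-1}$-measurable. For Gumbel weights, $e^{S_{k,x}}$ is exactly a predictable multiple of $z_{k,x}/\eps$. The next lemma is the asymptotic form of this fact, both at typical sites and at the rare sites near level $\ell$.

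\begin{lem}\label{site}
The following hold uniformly for $(k/n,x/R)$ in compact subsets of $(0,t_*]\times\R^d$ and $r$ in compact subsets of $(0,\infty)$:
\begin{enumerate}
\item[(i)] $\sup_{u\in W}\EE|\rho_{k,x}(u)-Z_{k,x}|=o(1)$;
\item[(ii)] $\PP\big(k\le\tau,\ \{e^{S_{k,x}}>r\}\,\triangle\,\{Z_{k,x}z_{k,x}/\eps>r\}\big)=o(1)$;
\item[(iii)] $\PP\big(k\le\tau,\ \{\eps e^{S_{k,x}}>r\}\,\triangle\,\{Z_{k,x}z_{k,x}>r\}\big)=o(\eps)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu(\cA)=\sum_\cA P\,\Gamma_{k-j}\,g_{j,y}^p\omega_{j,y}^3$, and let $\cA_h$ be the set of sites with $hn\le j\le k-hn$ and $|y|\le R/h$. We have $g_{j,y}^p\le Cn\Gamma_j(1+H^L_j(y))$, and $n\Gamma_i\le C$ for $i\ge k/2$. By \eqref{gauss} and \eqref{Gam}, the total mass of $\mu$ is therefore bounded, and
\begin{equation}\label{tight}
\lim_{h\to0}\limsup_{L\to\infty}\mu(\cA_h^c)=0 .
\end{equation}
By \eqref{dens}, omitting the index $(j,y)$,
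\[
\big|\EE[B[\varphi]\mid\cF_{j-1}]\big|\le\sup_{s\le0}e^s|\varphi(s)|+\int_0^\ell\rho\,\Lambda^{p-1}|\varphi|+\int_\ell^{\ell_{j,y}}\rho\,|\varphi| .
\]
H\"older's inequality and Lemma \ref{mom} give
\begin{equation}\label{hold}
\EE\big[\rho(s)\Lambda(s)^{p-1}\big]\le Ce^{-(p-1)s}g^p\omega^3\qquad(0\le s\le w/2),
\end{equation}
and the bound $n^Ce^{-(p-1)s}$ for larger $s$. Combining these with \eqref{mart}, under \eqref{test} we get
\begin{equation}\label{both}
\EE\Big|\sum_\cA P\,B_{j,y}[\varphi_j]\Big|\le C\kappa\,\mu(\cA)^{1/p}+o(1).
\end{equation}

For (i), both terms vanish unless $k\le\tau$. On that event subtract \eqref{duh} at $0$ from \eqref{duh} at $u$. By Lemma \ref{walk}, the difference of the first terms tends to zero, and \eqref{both} applies with $\kappa=o(1)$ on $\cA_h$ and $\kappa=1$ on $\cA_h^c$. Now use \eqref{tight}.

For (ii) and (iii), let $u=\log r$ and $u=\ell+\log r$ respectively. Given $\cF_{k-1}$, both events are increasing in $z_{k,x}$. So the probability in question equals
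\[
\EE\,\one_{k\le\tau}\Big|\prod_{y\sim x}(1-\beta_y)-\exp(-Z_{k,x}e^{-u})\Big|,\qquad\beta_y=1-F_Y(u-S_{k-1,y}).
\]
By (i) and Lemma \ref{mom}, replacing $Z_{k,x}e^{-u}$ by $\Lambda_{k,x}(u)=\sum_y\beta_y$ costs $o(e^{-u})$. The difference that remains is at most $\min(1,\sum_y\beta_y^2)$.

In case (iii) this is at most $\Lambda_{k,x}(u)^p$, whose mean is $O(\eps^p)$. In case (ii), use $\beta_y\le N^{-1}e^{S_{k-1,y}-u}\sup q$. A union bound and Lemma \ref{mom}, at levels $\log N+O(1)\in W'$, show that $N^{-1}\max_{y\sim x}e^{S_{k-1,y}}$ is tight on $\{k\le\tau\}$. Since $\sup q\to0$, we have $\max_y\beta_y\to0$ in probability there, while $\sum_y\beta_y$ is tight.
\end{proof}

\subsection{Passing to the limit}

Let $Z^L$ be the predictable field equal to $Z_{k,x}$ on the cell of $(k,x)$. Fix $A$, and let $\Omega_t=\{t\le\min(\tau/n,\sigma_A)\}$. Fix $(t,\bx)$ with $0<t<t_*$, and let $(k,x)$ be its site. We claim that
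\begin{equation}\label{approx}
\one_{\Omega_t}\big(Z^L-H-\cI Z^L\big)(t,\bx)\to0\quad\text{in probability.}
\end{equation}
We identify $\cA_h$ with the union of its cells. Limits are taken in the order $L\to\infty$, then $a\to\infty$, then $h\to0$.

Use \eqref{duh} with $u=0$. Its first term tends to $H_t(\bx)$. The sum over $\cA_h^c$ is negligible by \eqref{tight} and \eqref{both}. On the cell of $(j,y)$, Lemma \ref{mom} gives
\[
\EE(Z^L)^p\le Cn\Gamma_j\big(1+H^L_j(y)\big)(1+|y|/R)^C.
\]
As for \eqref{tight}, it follows that at the point $(t,\bx)$,
\begin{equation}\label{tight2}
\cK\big(\EE(Z^L)^p\big)\le C,\qquad\lim_{h\to0}\limsup_{L\to\infty}\cK\big(\one_{\cA_h^c}\EE(Z^L)^p\big)=0 .
\end{equation}
So the part of $\cI Z^L$ outside $\cA_h$ is negligible too.

For a site $(j,y)\in\cA_h$, write $Z=Z_{j,y}$ and $\varphi=Q_{k-j}(\cdot,0)$. Then $n\varphi=1+o(1)$ on $W$, and $P=n\eps H^L_{k-j}(x-y)$. Split $\varphi=\varphi_-+\varphi_0+\varphi_+$ by restricting it to $(-\infty,a]$, $(a,\ell-a]$ and $(\ell-a,\infty)$. The errors $o(\cdot)$ in the next three paragraphs are in $L^1$, uniformly over the $O(1/\eps)$ sites of $\cA_h$.

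\emph{Middle levels.} By \eqref{mart}, the martingale parts for $\varphi_-$ and $\varphi_0$ contribute at most $Ce^{-ca}+o(1)$ in total. By \eqref{hold}, so do the conditional means for $\varphi_0$.

\emph{Low levels.} The function $r\mapsto r\one_{r\le e^a}$ is an integral of the indicators $\one_{r>r'}$ against a finite signed measure. So Lemma \ref{site}(i) and (ii) give
\begin{align*}
n\,\EE\big[B_{j,y}[\varphi_-]\mid\cF_{j-1}\big]&=Z\int_{Ze^{-a}}^\infty\frac{e^{-s}}s\,ds-aZ+o(1)\\
&=-Z(\log Z+\gE)+O\big(Z^pe^{-(p-1)a}\big)+o(1).
\end{align*}
The second line uses $\int_r^\infty e^{-s}s^{-1}ds=-\log r-\gE+\int_0^r(1-e^{-s})s^{-1}ds$.

\emph{High levels.} Let $\chi(r)=r\one\{e^{-a}<r\le\omega_{j,y}^2\}$. In the same way, Lemma \ref{site}(i) and (iii) give
\[
n\eps\,B_{j,y}[\varphi_+]=\chi(Zz_{j,y})-\eps aZ+o(\eps).
\]
Given $\cF_{j-1}$, the number of marks in the cell with $Zz>e^{-a}$ is Poisson with mean $\eps Ze^a$. So replacing $\chi(Zz_{j,y})$ by the sum of $\chi(Zz)$ over all marks in the cell costs $O(\eps^p)$.

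By Lemma \ref{site}(iii), on $\{k\le\tau\}$ no mark in $\cA_h$ has $Zz>\omega_{j,y}^2$, except with probability $o(1)$. Adding the three contributions and using \eqref{gauss}, the sum over $\cA_h$ in \eqref{duh} equals
\[
\sum_{\substack{(t',\by,z)\in\Pi\\(t',\by)\in\cA_h}}H\,Z^Lz\,\one_{Z^Lz>e^{-a}}-\int_{\cA_h}H\,Z^L\big(\log Z^L+a+\gE\big)\,dt'd\by
\]
on $\{k\le\tau\}$, up to negligible errors. Here $H=H_{t-t'}(\bx-\by)$.

The term $\log Z^L+a+\gE$ is exactly the compensator in the definition of $\xi$ at the cutoff $\delta=e^{-a}/Z^L$. The last display therefore differs from $\int_{\cA_h}HZ^L\xi$ by the compensated integral of $HZ^Lz\one_{Z^Lz\le e^{-a}}$. That integral has variance $e^{-a}\int_{\cA_h}H^2\,\EE Z^L$, which is negligible. On $\Omega_t$ the noises $\xi$ and $\xi^A$ agree before time $t$. This proves \eqref{approx}.

Fix $p'\in(1,p)$. The expression in \eqref{approx} is bounded in $L^p$, so it tends to zero in $L^{p'}$. Let
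\[
\cD(t,\bx)=\limsup_{L\to\infty}\EE\,\one_{\Omega_t}\big|Z^L(t,\bx)-\cZ^A(t,\bx)\big|^{p'} .
\]
The moment bounds give $\cD\le C\Phi_1$. Subtract the equation for $\cZ^A$ from \eqref{approx}. On $\Omega_t$ we may insert the predictable factor $\one_{\Omega_{t'}}$ in the stochastic integral. The reverse Fatou lemma on $\cA_h$, and \eqref{tight2} outside it, then give $\cD\le\cK\cD$. By \eqref{iter}, $\cD=0$.

Since $\PP(\Omega_t^c)\le C/b+C/A$, with $C$ independent of $b$ and $A$, Lemma \ref{site}(ii) now gives
\[
e^{S(t,\bx)}-\cZ(t,\bx)\,z_{k,x}/\eps\to0\quad\text{in probability.}
\]
For finitely many distinct points, the variables $\log(z_{k,x}/\eps)$ are independent Gumbel variables. They are asymptotically independent of $\Pi$. Indeed, any function of $\Pi$ can be approximated by functions of $\Pi$ outside small neighbourhoods of those points.

For the maximum, fix $r>0$, and let $O_L$ be the union of the cells with $(k/n,x/R)\in O$. Take $t<t_*$ beyond the times in $O$. By Lemma \ref{site}(iii), on $\Omega_t$ and up to probability $o(1)$, we have $e^M>r$ exactly when some point over $O_L$ has $Z^Lz>r$. Compare this with the condition that the point lies over $O$ and has $\cZ^Az>r$. The expected number of points before the stopping time that satisfy just one of the two conditions is
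\[
\frac1r\int\EE\,\one_{\Omega_{t'}}\big|Z^L\one_{O_L}-\cZ^A\one_O\big|\,dt'd\by .
\]
This tends to zero by bounded convergence. So $e^M\to J$ in probability, which proves the theorem for one initial site.

For general $(c_0,c_1)$, the first term in \eqref{duh} becomes
\[
c_0\,nQ_k(\ell+\log c_0,u)H^L_k(x)+c_1\,nQ_k(\ell+\log c_1,u)H^L_k(x-e_1),
\]
where a term with $c_i=0$ is omitted. Widen the cone by one, and use $H^L_k(x)+H^L_k(x-e_1)$ in the definition of $g$. All estimates are unchanged. The first term now tends to $(c_0+c_1)H_t(\bx)$, and the limit equation is linear. \qed

\section{Discussion}

The closest earlier work concerns the complete graph, which is \eqref{rec} without a space variable. Brunet and Derrida \cite{BD} solved that model for Gumbel weights, using the stability property that also underlies Comets' identity. Comets, Quastel and Ram\'irez \cite{CQR} proved a Cauchy process limit for its front. For perturbations of the Gumbel law they found the profile of the front and left the scaling limit open.

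Section \ref{s:proof} follows the picture of a front that is confined between two levels and driven by rare leaders. This picture is due to Brunet, Derrida, Mueller and Munier \cite{BDMM}, and it was made rigorous for branching Brownian motion in \cite{BBS,Ma}. Long-range first passage times on finite graphs are studied in \cite{DK}, in a regime where their limit law is that of the complete graph.

Berger and Lacoin \cite{BL1} obtained their continuum polymer as a limit of positive temperature polymers with heavy-tailed weights. For Gumbel weights, Theorem \ref{main} is what one would expect from their result and Comets' identity. For Gaussian weights there is no such identity to start from. We know of no earlier theorem in which last passage times converge to a stochastic heat equation.

Theorem \ref{main} also limits the reach of the Tracy--Widom asymptotics in \cite{C}. The variable $\log\cZ(t,0)+G(t,0)$ has an infinite exponential moment, whereas the Tracy--Widom law has none. By convergence of types, for fixed $t$ no centering and scaling of $T_{\lceil nt\rceil,0}$ has a Tracy--Widom limit, even when $d=1$.

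The multi-edge model of \cite[Section 2]{C} behaves differently. There the $N$ edges are parallel and share their endpoints. Question 2.1 of \cite{C} asks how fast $N$ must grow with the size of the square for the Gumbel asymptotics to hold. For exponential weights the threshold has a short proof.

\begin{prop}
Let $T^{(N)}_{m,m}$ be the multi-edge passage time of \cite{C} with exponential weights, and let $N=N(m)$. The Tracy--Widom limit of \cite[Corollary 1.1]{C} holds for $T^{(N)}_{m,m}-(2m-1)\log N$, with the same constants, if and only if $N/m^{2/3}\to\infty$.
\end{prop}

\begin{proof}
With $E$ exponential, the maximum of $N$ exponentials has the law of
\[
-\log(1-e^{-E/N})=\log N-\log E+\psi(E/N),\qquad\psi(r)=\log\frac r{1-e^{-r}} .
\]
This couples the model to Gumbel last passage percolation, and $\min(r,1)/3\le\psi(r)\le r/2$. Use Chernoff bounds and a union bound over at most $4^m$ paths. With high probability, every path has $\sum\min(E,1)\ge cm$ and $\sum E\le Cm$. So the centered multi-edge time exceeds the Gumbel time by an amount between $cm/N$ and $Cm/N$. The limit law is preserved exactly when $m/N=o(m^{1/3})$.
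\end{proof}

We end with two problems that we have not solved.

\begin{question}
Which other laws in the Gumbel domain of attraction lead to \eqref{she}? What is the joint scaling limit of \eqref{rec} over all sources?
\end{question}

For the first, it is enough to prove Lemma \ref{walk} with suitable $\theta$ and $v$, and with $n$ comparable to a power of $\log N$. For the second, any limit has the polymer marginals of Theorem \ref{main}, and Corollary \ref{two} shows that these cannot all be driven by one noise.

\end{document}
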